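# A short proof of the Adcock–Hansen theorem on infinite-dimensional compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adcock and Hansen proved that a fixed sparse or compressible vector can be recovered by $l^1$ minimization from randomly chosen rows of an isometry on $l^2(\mathbb N)$. Their hypotheses are a balancing property and a lower bound on the number of rows in terms of sparsity and coherence. We give a short, self-contained proof of this theorem, in both its semi-infinite and fully infinite-dimensional forms.

The dual certificate is built by a damped Kaczmarz iteration that uses one row at a time. Its analysis needs two potential functions and Markov's inequality, with no batches of samples and no matrix concentration. Under the same balancing property, the proof also removes the bandwidth and the truncation parameter from the logarithmic factor in the number of samples, and the failure probability enters that factor additively.

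## 1 Introduction

Compressed sensing (CS) seeks to recover a sparse signal from few linear measurements. For signals in a separable Hilbert space, sampled in one orthonormal basis and sparse in another, the measurements are entries of $Ux$, where $x$ is the coefficient sequence and $U$ is an isometry on $l^2(\mathbb N)$. Adcock and Hansen [1] showed that one may draw the measurements at random from the first $N$ entries, provided $N$ satisfies a condition they call the *balancing property*.

The aim of this paper is to prove their theorem by elementary means. The following special case shows the form of the results. Here $\upsilon(U)$ is the supremum of the moduli of the entries of $U$.

**Theorem 1.1.** *Let $U$ be an isometry on $l^2(\mathbb N)$ and let $1\le r\le M$. There is an $N$, depending only on $U$, $M$ and $r$, with the following property. Fix $0<\epsilon\le1$ and a vector $x$ with at most $r$ nonzero entries, all among the first $M$. Let $\Omega$ be a uniformly random $m$-element subset of $\{1,\dots,N\}$, where*

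$$m\ \ge\ C_0\cdot N\cdot\upsilon^2(U)\cdot r\cdot\log\Big(\frac{2rN}{m\epsilon}\Big)$$

*and $C_0$ is a universal constant. Then, with probability exceeding $1-\epsilon$, $x$ is the unique vector of least $l^1$ norm consistent with the samples $(Ux)_k$, $k\in\Omega$.*

**Remark 1.1** The main theorem of [1] is announced there as Theorem 1.1 and made precise in Theorems 7.1–7.3 (we use the numbering of the preprint). All three are proved below under their original hypotheses, as Corollaries 3.2 and 3.3. The proofs use no result from [1] or from any other reference. As in [1], the measurements are noiseless.

### 1.1 Why is the proof shorter?

The proof in [1] uses the golfing scheme of Gross [9], which Candès and Plan [5] had applied to finite-dimensional CS. The samples are split into batches of unequal size, and each batch corrects the residual left by its predecessors. Batches that fail are discarded, and a further estimate shows that enough of them remain. In [1] this requires the inequalities of Rudelson, Talagrand, Bernstein and Chernoff, and a truncation argument to handle infinitely many coordinates.

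The most economical earlier arguments known to us are that of [5] and its textbook versions [2, 7]. These still use batches, together with separate matrix, vector and scalar concentration estimates. The infinite-dimensional extensions [3, 4] also rely on golfing.

Three observations let us dispense with this machinery.

1. One can correct the residual after every sample, with a step that grows as the residual shrinks. No step increases the residual, so nothing is discarded.
2. Certificates for the $r$ coordinate vectors of the support control the error on the support. Hence no bound on the singular values of a random matrix is needed.
3. The sum $\sum_i(\cosh S(i)-1)$ is finite for every real $S\in l^2$. It controls all coordinates at once, so nothing is truncated.

### 1.2 Relation to other work and contributions

Dual certificates were used for random sampling by Candès, Romberg and Tao [6]. Inexact certificates, and their construction by repeated correction of a residual, are due to Gross [9]. Our construction can be viewed as golfing with batches of size one, and [1, 5, 9] are the closest earlier works.

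On the support, the iteration is a damped form of the randomized Kaczmarz method analysed by Strohmer and Vershynin [13]. Similar step sizes appear in clipped and normalized gradient descent [14]. Lemma 5.1 is the exponential martingale argument familiar from Freedman's inequality [8], with the intrinsic-dimension device used by Minsker [11], and we claim no novelty for it. The passage to sampling with replacement is also standard [12]. For matrix completion, Hariri [10] has recently avoided batches by a different method, based on a Neumann series and trace moments.

Our contribution is the proof that results from the three observations above. It also gives the sampling condition (3.1), which is weaker than those of [1] and which we have not seen elsewhere. Our error bound lacks the factor $N/m$ present in [1], but that improvement was already known [3, 4]. Those papers also treat noise, and multilevel sampling or frames, which we do not consider.

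## 2 Notation and definitions

### 2.1 Notation

Let $\mathcal H=l^2(\mathbb N)$ over $\mathbb C$, with norm $\|\cdot\|$, canonical basis $\{e_j\}$, and inner product linear in its first argument. Coordinates are written $x_j$ or $x(j)$. The coordinate projection onto $\Gamma\subset\mathbb N$ is $P_\Gamma$, and we put $P_\Gamma^\perp=I-P_\Gamma$ and $P_N=P_{\{1,\dots,N\}}$. We identify the range of $P_N$ with $\mathbb C^N$.

For a matrix $B$, let $\|B\|_{\rm mr}$ be the supremum of the $l^2$ norms of its rows. By the Cauchy–Schwarz inequality,

$$\|Bz\|_{l^\infty}\le\|B\|_{\rm mr}\|z\|.\tag{2.1}$$

For $x\in l^1(\mathbb N)$ and $r\le M$, the best approximation error is

$$\sigma_{r,M}(x)=\min\{\|P_\Delta^\perp x\|_{l^1}:\ \Delta\subset\{1,\dots,M\},\ |\Delta|=r\}.$$

Throughout, $1\le m\le N$, and $\Omega$ is a uniformly random $m$-element subset of $\{1,\dots,N\}$. We take $0<\epsilon\le1$, since the probability statements are empty for larger $\epsilon$.

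### 2.2 Key definition: balancing on one support

We first recall the hypothesis of [1].

**Definition 2.1** ([1, Definition 6.1]). *Let $U$ be an isometry on $\mathcal H$. The weak balancing property for $N,m$, relative to $U,M,r$, consists of the inequalities*

$$\|P_MU^*P_NUP_M-P_M\|\le\Big(4\sqrt{\log_2(4N\sqrt r/m)}\Big)^{-1},\tag{2.2}$$

$$\|P_MP_\Gamma^\perp U^*P_NUP_\Gamma\|_{\rm mr}\le\frac1{8\sqrt r}\qquad\text{for all }\Gamma\subset\{1,\dots,M\},\ |\Gamma|=r.\tag{2.3}$$

*The strong balancing property is obtained by deleting the factor $P_M$ from (2.3).*

We need only the following consequence, which lets us treat both cases together.

**Definition 2.2.** *Let $\Delta\subset\mathbb N$ with $1\le|\Delta|=r<\infty$. An operator $A:\mathcal H\to\mathbb C^N$ is balanced on $\Delta$ if $\|A\|\le1$ and every $z$ supported in $\Delta$ satisfies*

$$\|Az\|^2\ge\tfrac34\|z\|^2,\qquad\|P_\Delta^\perp A^*Az\|_{l^\infty}\le\frac{\|z\|}{8\sqrt r}.\tag{2.4}$$

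**Remark 2.1** Let $\Delta\subset\{1,\dots,M\}$ with $|\Delta|=r$. The weak balancing property implies that $P_NUP_M$ is balanced on $\Delta$, and the strong one implies the same for $P_NU$. Indeed, the right side of (2.2) is at most $1/4$, which gives the first inequality in (2.4). The second follows from (2.1) and the appropriate form of (2.3).

## 3 Main results

All our results follow from one theorem.

**Theorem 3.1.** *Let $A:\mathcal H\to\mathbb C^N$ be balanced on $\Delta$, $|\Delta|=r$, and let its entries have modulus at most $\upsilon\in(0,1]$. Fix $x\in l^1(\mathbb N)$ and suppose that*

$$m\ \ge\ C_0\cdot N\cdot\upsilon^2\cdot r\cdot\log\Big(\frac{2rN}{m\epsilon}\Big),\qquad C_0=10^5.\tag{3.1}$$

*Then, with probability exceeding $1-\epsilon$, every $\xi$ with $P_\Omega A\xi=P_\Omega Ax$ and $\|\xi\|_{l^1}\le\|x\|_{l^1}$ satisfies*

$$\|\xi-x\|\le16\,\|P_\Delta^\perp x\|_{l^1}.\tag{3.2}$$

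*If $m=N$, this conclusion holds with probability 1, whether or not (3.1) holds.*

We have not optimized $C_0$. The corollaries below hold with $C=4C_0$. In the first two we assume $3\le r\le M$, as is done in [1, §7].

### 3.1 The semi-infinite dimensional model

**Corollary 3.2** ([1, Theorems 7.1 and 7.2]). *Let $U$ be an isometry on $\mathcal H$ and fix $x$ supported in $\{1,\dots,M\}$. Assume the weak balancing property and*

$$m\ge C\cdot N\cdot\upsilon^2(U)\cdot r\cdot(\log(\epsilon^{-1})+1)\cdot\log(MN\sqrt r/m).\tag{3.3}$$

*With probability exceeding $1-\epsilon$, the following hold. Every minimizer $\xi$ of*

$$\inf_{\eta\in l^1(\mathbb N)}\|\eta\|_{l^1}\quad\text{subject to}\quad P_\Omega UP_M\eta=P_\Omega Ux$$

*satisfies*

$$\|\xi-x\|\le16\,\sigma_{r,M}(x)\le8\Big(1+\frac{2N}m\Big)\sigma_{r,M}(x),\tag{3.4}$$

*and if $x$ has at most $r$ nonzero entries, then $x$ is the unique minimizer. When $m=N$, the probability is 1 and (3.3) is not needed.*

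### 3.2 The fully infinite-dimensional model

The truncation parameter $\omega$ of [1] is the number of $i\in\mathbb N$ for which

$$\max_{\substack{\Gamma_1\subset\{1,\dots,M\},\ |\Gamma_1|=r\\ \Gamma_2\subset\{1,\dots,N\}}}\|P_{\Gamma_1}U^*P_{\Gamma_2}Ue_i\|>\frac{m}{128N\sqrt r\,\log(e^4\epsilon^{-1})}.\tag{3.5}$$

**Corollary 3.3** ([1, Theorem 7.3]). *Let $U$ be an isometry on $\mathcal H$ and fix $x\in l^1(\mathbb N)$. Assume the strong balancing property and*

$$m\ge C\cdot N\cdot\upsilon^2(U)\cdot r\cdot(\log(\epsilon^{-1})+1)\cdot\log(\omega N\sqrt r/m).\tag{3.6}$$

*With probability exceeding $1-\epsilon$, every minimizer $\xi$ of*

$$\inf_{\eta\in l^1(\mathbb N)}\|\eta\|_{l^1}\quad\text{subject to}\quad P_\Omega U\eta=P_\Omega Ux$$

*satisfies (3.4). When $m=N$, the probability is 1 and (3.6) is not needed.*

**Remark 3.1** The proofs show that (3.3) and (3.6) can both be replaced by (3.1) with $\upsilon=\upsilon(U)$. The parameter $\omega$ then disappears, and $M$ affects the number of samples only through the choice of $N$.

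### 3.3 Finite-dimensional CS

**Corollary 3.4.** *Let $U\in\mathbb C^{N\times N}$ be unitary, $N\ge2$. Fix $x\in\mathbb C^N$ and $\Delta\subset\{1,\dots,N\}$ with $|\Delta|=r\ge1$. If*

$$m\ge C\cdot N\cdot\upsilon^2(U)\cdot r\cdot\log(N/\epsilon),$$

*then, with probability exceeding $1-\epsilon$, every minimizer $\xi$ of $\|\eta\|_{l^1}$ subject to $P_\Omega U\eta=P_\Omega Ux$ satisfies (3.2).*

This contains [1, Theorems 7.5 and 7.6], where the logarithmic factor is the product $(\log(\epsilon^{-1})+1)\log N$.

## 4 Stability from dual certificates

From now on, $A,\Delta,r,\upsilon,x$ are as in Theorem 3.1. Put $a_k=A^*e_k$ for $1\le k\le N$, and $K=\upsilon^2r$. Then

$$(Az)_k=\langle z,a_k\rangle,\qquad\|a_k\|\le1,\qquad\|a_k\|_{l^\infty}\le\upsilon,\qquad\|P_\Delta a_k\|^2\le K.\tag{4.1}$$

**Definition 4.1.** *Let $g$ be a unit vector supported in $\Delta$. A certificate for $g$ is a vector $\rho\in\operatorname{span}\{a_k:k\in\Omega\}$ such that*

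$$\|g-P_\Delta\rho\|\le\frac1{10\sqrt r},\qquad\|P_\Delta^\perp\rho\|_{l^\infty}\le\frac3{4\sqrt r}.$$

Fix a vector $s$ supported in $\Delta$ with $|s_j|=1$ and $x_j=|x_j|s_j$ for $j\in\Delta$.

**Proposition 4.2.** *Suppose that each of the $r+1$ vectors $s/\sqrt r$ and $e_j$, $j\in\Delta$, has a certificate. Then (3.2) holds whenever $P_\Omega A\xi=P_\Omega Ax$ and $\|\xi\|_{l^1}\le\|x\|_{l^1}$.*

*Proof.* Let $h=\xi-x$ and $b=\frac1{10}\|P_\Delta h\|+\frac34\|P_\Delta^\perp h\|_{l^1}$. The vector $h$ is orthogonal to $a_k$ for every $k\in\Omega$. Hence, if $\rho$ is a certificate for $g$,

$$\sqrt r\,|\langle h,g\rangle|=\sqrt r\,\big|\langle h,g-P_\Delta\rho\rangle-\langle h,P_\Delta^\perp\rho\rangle\big|\le b.$$

The choices $g=e_j$ give $|h_j|\le b/\sqrt r$ on $\Delta$, so $\|P_\Delta h\|\le b$. Inserting this in the definition of $b$ yields

$$\|P_\Delta h\|\le b\le\tfrac56\|P_\Delta^\perp h\|_{l^1}.\tag{4.2}$$

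The choice $g=s/\sqrt r$ gives $|\langle h,s\rangle|\le b$. Therefore

$$\|x\|_{l^1}\ge\|\xi\|_{l^1}\ge\operatorname{Re}\langle\xi,s\rangle+\|P_\Delta^\perp\xi\|_{l^1}\ge\|P_\Delta x\|_{l^1}-b+\|P_\Delta^\perp h\|_{l^1}-\|P_\Delta^\perp x\|_{l^1}.$$

With (4.2), this gives $\|P_\Delta^\perp h\|_{l^1}\le12\|P_\Delta^\perp x\|_{l^1}$ and then $\|P_\Delta h\|\le10\|P_\Delta^\perp x\|_{l^1}$. Since $10^2+12^2<16^2$, (3.2) follows. $\square$

## 5 Proofs of the main results

### 5.1 The idea

Suppose that a candidate $\rho$ leaves the residual $z=g-P_\Delta\rho$. We draw a row $a$ and add $\tau\langle z,a\rangle a$ to $\rho$. There are two constraints on the step $\tau$. The bound $\tau\le1/K$ ensures that the residual cannot grow. A bound on $\tau\|z\|$ limits the disturbance outside $\Delta$. We take, up to a factor of two, the largest step that meets both.

### 5.2 The Kaczmarz scheme

Draw $k_1,\dots,k_m$ independently and uniformly from $\{1,\dots,N\}$. Complete the set of drawn indices to an $m$-element set by adding unused indices uniformly at random. The law of the resulting set is invariant under permutations, so it is uniform, and we take this set to be $\Omega$.

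Let $g$ be a unit vector supported in $\Delta$, and set

$$L=\frac m{4NK}.$$

Starting from $\rho_0=0$, and writing $z_t=g-P_\Delta\rho_t$, define for $t=1,\dots,m$

$$\rho_t=\rho_{t-1}+\tau_t\langle z_{t-1},a_{k_t}\rangle a_{k_t},\qquad\tau_t=\frac1{K(1+L\|z_{t-1}\|)}.\tag{5.1}$$

Then $\rho_m\in\operatorname{span}\{a_k:k\in\Omega\}$, and

$$\tau_t\le\frac1K,\qquad\tau_t\|z_{t-1}\|\le\frac1{KL}=\frac{4N}m.\tag{5.2}$$

We write $\mathbb E_{t-1}$ for expectation conditional on $k_1,\dots,k_{t-1}$. It is simply an average over the $N$ values of $k_t$.

### 5.3 The proofs

We use one lemma, whose short proof is in the Appendix.

**Lemma 5.1.** *For $t=1,\dots,m$, let $d_t$ be a real square-summable sequence determined by $k_1,\dots,k_t$, with $\mathbb E_{t-1}d_t=0$. Suppose there are constants $\beta\ge0$ and $D\ge1$ such that, for all $t$ and $i$,*

$$|d_t(i)|\le1,\qquad\mathbb E_{t-1}d_t(i)^2\le\beta,\qquad\mathbb E_{t-1}\|d_t\|^2\le D\beta.$$

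*Then $\mathbb P(\|d_1+\dots+d_m\|_{l^\infty}>u)\le2De^{m\beta-u}$ for every $u>0$.*

**Proposition 5.2.** *The vector $\rho_m$ is a certificate for $g$, except with probability at most*

$$10\sqrt r\,e^{-L/8}+2\upsilon^{-2}e^{-L/576}.$$

*Proof.* When considering step $t$, we abbreviate $z=z_{t-1}$, $a=a_{k_t}$ and $\tau=\tau_t$. Note that $z$ and $\tau$ are determined by $k_1,\dots,k_{t-1}$.

**Step I (The residual).** Let $W_t=\|z_t\|e^{L\|z_t\|}$. We claim that

$$\mathbb E_{t-1}W_t\le e^{-9L/(8m)}\,W_{t-1}.\tag{5.3}$$

If $z=0$, both sides vanish. Otherwise put

$$X=\frac{|\langle z,a\rangle|^2}{K\|z\|^2},\qquad y=\frac X{2(1+L\|z\|)}.$$

Since $z$ is supported in $\Delta$, (4.1) and (2.4) give

$$0\le X\le1,\qquad\mathbb E_{t-1}X=\frac{\|Az\|^2}{NK\|z\|^2}\ge\frac{3}{4NK}=\frac{3L}m.$$

We have $z_t=z-\tau\langle z,a\rangle P_\Delta a$ and $\tau\|P_\Delta a\|^2\le1$. Hence

$$\|z_t\|^2=\|z\|^2-\tau\big(2-\tau\|P_\Delta a\|^2\big)|\langle z,a\rangle|^2\le\|z\|^2-\tau|\langle z,a\rangle|^2=(1-2y)\|z\|^2.$$

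Thus $\|z_t\|\le(1-y)\|z\|$, and so

$$\frac{W_t}{W_{t-1}}\le(1-y)e^{-yL\|z\|}\le e^{-y(1+L\|z\|)}=e^{-X/2}\le1-\frac X2+\frac{X^2}8\le1-\frac{3X}8.$$

Averaging over $k_t$ proves (5.3). Since $W_0=e^L$, we obtain $\mathbb E\|z_m\|\le\mathbb EW_m\le e^{-L/8}$. By Markov's inequality, $\|z_m\|\le1/(10\sqrt r)$ except with probability at most $10\sqrt r\,e^{-L/8}$.

**Step II (The drift outside $\Delta$).** Let $Y_t=\rho_t-\rho_{t-1}$, and split

$$\rho_m=\sum_{t=1}^m\mathbb E_{t-1}Y_t+F,\qquad F=\sum_{t=1}^m(Y_t-\mathbb E_{t-1}Y_t).$$

Since $\mathbb E_{t-1}Y_t=\frac\tau NA^*Az$, (2.4) and (5.2) give

$$\Big\|P_\Delta^\perp\sum_{t=1}^m\mathbb E_{t-1}Y_t\Big\|_{l^\infty}\le m\cdot\frac1N\cdot\frac{4N}m\cdot\frac1{8\sqrt r}=\frac1{2\sqrt r}.$$

The second requirement on a certificate therefore holds whenever $\|F\|_{l^\infty}\le1/(4\sqrt r)$.

**Step III (The fluctuation).** Write $Y_t=ca$, where $c=\tau\langle z,a\rangle$. By (4.1), (5.2) and $\|A\|\le1$,

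$$|c|\le\frac1{L\sqrt K},\qquad\mathbb E_{t-1}|c|^2=\frac{\tau^2\|Az\|^2}N\le\frac1{NK^2L^2}=\frac4{mKL}.$$

Put $\lambda=L\sqrt r/48$ and $\beta=L/(576m)$. Since $\|a\|_{l^\infty}\le\upsilon$, $\|a\|\le1$ and $K=\upsilon^2r$,

$$|\lambda Y_t(i)|\le\frac1{48},\qquad\mathbb E_{t-1}|\lambda Y_t(i)|^2\le\beta,\qquad\mathbb E_{t-1}\|\lambda Y_t\|^2\le\upsilon^{-2}\beta.$$

Subtracting the conditional mean at most doubles the first bound and preserves the other two. Lemma 5.1 therefore applies, with $D=\upsilon^{-2}$, to $d_t=\lambda(Y_t-\mathbb E_{t-1}Y_t)$, where real and imaginary parts are listed as separate coordinates.

Take $u=L/288$. Except with probability at most $2\upsilon^{-2}e^{-L/576}$, we obtain

$$\|F\|_{l^\infty}\le\frac{\sqrt2\,u}\lambda=\frac{\sqrt2}{6\sqrt r}<\frac1{4\sqrt r}.$$

Together with Steps I and II, this proves the proposition. $\square$

***Proof of Theorem 3.1.*** Put $R=2rN/m\ge2$. Then $r+1\le R$, $10\sqrt r\le5R$ and $2\upsilon^{-2}=4RL$. By Proposition 5.2 and a union bound, the hypothesis of Proposition 4.2 fails with probability at most

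$$R^2(5+4L)e^{-L/576}.$$

Condition (3.1) says that $L\ge25000\log(R/\epsilon)$. In particular $L>17000$, and in this range $5+4L<e^{L/1152}$. The failure probability is thus less than $R^2e^{-L/1152}\le R^2(\epsilon/R)^2\le\epsilon$.

Now let $m=N$, and let $g$ be any unit vector supported in $\Delta$. By the first inequality in (2.4), there is a $w$ supported in $\Delta$ with $P_\Delta A^*Aw=g$ and $\|w\|\le4/3$. By the second, $\|P_\Delta^\perp A^*Aw\|_{l^\infty}\le1/(6\sqrt r)$. So $A^*Aw$ is a certificate for $g$, and Proposition 4.2 applies. $\square$

It remains to check that the other statements are special cases.

***Proof of Corollaries 3.2 and 3.3.*** Choose $\Delta$ attaining $\sigma_{r,M}(x)$ and let $\upsilon=\upsilon(U)$. Take $A=P_NUP_M$ for Corollary 3.2 and $A=P_NU$ for Corollary 3.3. By Remark 2.1, $A$ is balanced on $\Delta$.

In both cases the constraint reads $P_\Omega A\eta=P_\Omega Ax$. Thus $x$ is feasible, every minimizer has $\|\xi\|_{l^1}\le\|x\|_{l^1}$, and (3.2) gives (3.4). If $\sigma_{r,M}(x)=0$, then (3.2) says that $x$ is the only feasible vector of $l^1$ norm at most $\|x\|_{l^1}$, so it is the unique minimizer.

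We must verify (3.1). First, $\omega\ge1$: for $i\in\Delta$, the choice $\Gamma_1=\Delta$, $\Gamma_2=\{1,\dots,N\}$ shows that the left side of (3.5) is at least $\|P_NUe_i\|^2\ge3/4$, while the right side is at most $1/512$. Next, $Q=N\sqrt r/m$ satisfies $Q^2\ge3$. Hence $2rN/m\le Q^4$ and $2\log Q\ge1$, so that

$$\log\Big(\frac{2rN}{m\epsilon}\Big)\le4\big(\log(\epsilon^{-1})+1\big)\log Q.$$

Since $M,\omega\ge1$, each of (3.3) and (3.6), with $C=4C_0$, implies (3.1). $\square$

***Proof of Corollary 3.4.*** Take $A=UP_N$. Then $A^*A=P_N$, so $A$ is balanced on $\Delta$. Since $2rN/m\le N^3$, the hypothesis implies (3.1). $\square$

***Proof of Theorem 1.1.*** Since $UP_M$ has finite rank, we can choose $N$ with $\|P_N^\perp UP_M\|\le1/(8\sqrt r)$. Let $A=P_NU$, and let $\Delta\subset\{1,\dots,M\}$ be an $r$-element set containing the support of $x$. For $z$ supported in $\Delta$,

$$\|Az\|^2=\|z\|^2-\|P_N^\perp Uz\|^2,\qquad P_\Delta^\perp A^*Az=-P_\Delta^\perp U^*P_N^\perp Uz.$$

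Hence $A$ is balanced on $\Delta$, and Theorem 3.1 applies with $P_\Delta^\perp x=0$. $\square$

## 6 Appendix

***Proof of Lemma 5.1.*** Let $S_t=d_1+\dots+d_t$, with $S_0=0$, and

$$\Phi_t=D+\sum_i\big(\cosh S_t(i)-1\big).$$

The sum is finite because $S_t$ is square-summable. Fix $t$ and put $\beta_i=\mathbb E_{t-1}d_t(i)^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_{t-1}e^{\pm d_t(i)}\le1+\beta_i$. Therefore

$$\mathbb E_{t-1}\cosh S_t(i)-1\le(1+\beta_i)\cosh S_{t-1}(i)-1\le(1+\beta)\big(\cosh S_{t-1}(i)-1\big)+\beta_i.$$

Summing over $i$ and using $\sum_i\beta_i\le D\beta$ gives $\mathbb E_{t-1}\Phi_t\le(1+\beta)\Phi_{t-1}$. Hence $\mathbb E\Phi_m\le De^{m\beta}$. If $|S_m(i)|>u$ for some $i$, then $\Phi_m\ge\cosh S_m(i)>e^u/2$, because $D\ge1$. Markov's inequality completes the proof. $\square$

## References

[1] B. Adcock and A. C. Hansen. Generalized sampling and infinite-dimensional compressed sensing. *Found. Comput. Math.*, 16(5):1263–1323, 2016.

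[2] B. Adcock and A. C. Hansen. *Compressive Imaging: Structure, Sampling, Learning*. Cambridge University Press, 2021.

[3] B. Adcock, A. C. Hansen, C. Poon, and B. Roman. Breaking the coherence barrier: a new theory for compressed sensing. *Forum Math. Sigma*, 5:e4, 2017.

[4] G. S. Alberti and M. Santacesaria. Infinite dimensional compressed sensing from anisotropic measurements and applications to inverse problems in PDE. *Appl. Comput. Harmon. Anal.*, 50:105–146, 2021.

[5] E. J. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory*, 57(11):7235–7254, 2011.

[6] E. J. Candès, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory*, 52(2):489–509, 2006.

[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

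[8] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118, 1975.

[9] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57(3):1548–1566, 2011.

[10] E. Hariri. Optimal matrix completion. *Preprint*, arXiv:2611.40571, 2026.

[11] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127:111–119, 2017.

[12] B. Recht. A simpler approach to matrix completion. *J. Mach. Learn. Res.*, 12:3413–3430, 2011.

[13] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15(2):262–278, 2009.

[14] J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. In *International Conference on Learning Representations*, 2020.
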